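# Ideal shots from noisy copies at logarithmic expected cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shot budgets for quantum kernel classifiers are often stated for the inversion (GATES) test, which needs a noiseless feature map and its inverse. The SWAP test needs only copies of the feature states, but replacing $T$ GATES shots can take order $T^2$ SWAP shots. We prove that order $T\log T$ copies suffice on average, for every adaptive algorithm, even when the copies are noisy. More generally, consider a circuit with one output bit that makes $q$ calls, each preparing or reflecting about a classically chosen feature state. We sample its ideal output bit to error $\eta$ from an expected $O(q^2\Delta^{-2}\log(1/\eta))$ noisy copies, without inverse circuits. The noise may be unknown, provided each feature state is an eigenvector of its noisy copy with eigenvalue at least $(1+\Delta)/2$. Data-independent gates are assumed perfect. The bound does not depend on the dimension or the number of datapoints, and it is optimal up to a constant for $q\ge2$ and small $\eta$. For arbitrary mixed states, we sample a bit with mean $\operatorname{Tr}(\rho\sigma)$ to error $\eta$ from an expected $O(\log^2(1/\eta))$ copies.

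## I. Introduction

A quantum kernel classifier sees its data through shots. A shot is a random bit whose mean depends on the overlap of two feature states [2]. The number of shots governs the cost of training and prediction [1, 3], and recent algorithms choose each batch of shots using the outcomes of earlier ones [4].

Shastry, Jayakumar, Patel and Bhattacharyya [1] argued that shots should be budgeted for reliable labels, which are much cheaper than precise kernel entries. They compared the two standard circuits through a *circuit factor*, defined from worst-case variances. By that measure one GATES shot is worth four SWAP shots. Their robust classifiers tolerate unbiased noise, while noise that biases the kernel needs separate treatment.

These two issues lead to one question. The ideal GATES test uses the inverse of the feature map and suffers no noise. How much are those privileges worth to an *arbitrary* algorithm? The question matters most for quantum data, which arrive as imperfect copies of states with no circuit to invert.

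The known simulations suggest a large answer. Programming a measurement or a reflection from copies to error $\eta$ takes order $1/\eta$ copies [5–8], and so does purifying a noisy state [9]. Simulating $T$ shots one at a time needs $\eta$ of order $1/T$, for a total of order $T^2$. We show that when only the measured bit is needed, the expected cost per shot is logarithmic in $1/\eta$.

### A. Problem Setup

1. Each datapoint $x$ has a pure feature state $\phi_x\in\mathbb C^d$. An ideal algorithm runs a sequence of *tests* (Definition 1), each returning one bit. It may choose each test from the earlier bits.

2. The available device supplies independent copies of states $\rho_x$ on request. A *procedure* may request copies adaptively and apply any data-independent quantum operation to them. These operations are perfect and are not counted.

3. The *cost* of a procedure is the expected total number of copies it requests, maximized over all admissible states. The goal is to reproduce the distribution of the ideal algorithm's bits at low cost.

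### B. Contributions

Lemma 1 in Section III records that changing circuits can square the number of shots.

*Assumption 1:* For a known $\Delta\in(0,1]$, every datapoint satisfies
$$\rho_x\phi_x=\mu_x\phi_x,\qquad \mu_x\ge\frac{1+\Delta}{2}.$$
Nothing else about the noise is known, and it may depend on $x$. Ideal copies have $\Delta=1$. The depolarizing model of [1] satisfies the assumption for every rate $\lambda\le(1-\Delta)/2$.

1. Theorem 1 samples the ideal output of any test with $q$ calls, to error $\eta$, at cost $O(q^2\Delta^{-2}\log(1/\eta))$. Hence any adaptive algorithm with $T$ such shots can be run to constant error at cost $O(Tq^2\Delta^{-2}\log T)$, however many datapoints it uses.

2. Theorem 2 gives a labelling task on which this total is necessary, for $q\ge2$ and large $T$, even with unlimited quantum memory.

*Assumption 2:* The $\rho_x$ are arbitrary mixed states and are themselves the embedding.

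3. Theorem 3 samples a bit with mean $\operatorname{Tr}(\rho_x\rho_{x'})$ to error $\eta$ at cost $O(\log^2(1/\eta))$. Mixed-state kernels thereby acquire the shot statistics of the GATES test.

4. Theorem 4 treats one-bit circuits that call random purifying unitaries and their inverses, with a sufficiently large purifying register. The cost is $O(q^2\log(1/\eta))$ copies in expectation, against the fixed count $O(q^2/\eta)$ of Tang, Wright and Zhandry [8].

## II. Preliminaries

*Notation:* We write $P_x=|\phi_x\rangle\langle\phi_x|$, $R_x=2P_x-I$ and $K(x,x')=\operatorname{Tr}(P_xP_{x'})$. A *coin* is a source of i.i.d. variables in $\{-1,1\}$. A contraction is an operator of norm at most one. Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line. Error parameters $\eta,\zeta,\delta$ lie in $(0,1/2]$.

We use Wald's identity throughout. If the decision to make another flip depends only on earlier flips, the expected total cost is the expected number of flips times the expected cost of one.

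**Fact 1** (Random walks [21]). Let $S_t$ be the sum of $t$ flips of a coin with mean $g\in[0,1]$.

1. $\Pr(S_1,\dots,S_t>0)=\mathbb E\max(S_t/t,0)$. This is at most $g+t^{-1/2}$ and tends to $g$.
2. From height $h>0$ the walk reaches $0$ with probability $((1-g)/(1+g))^h$.
3. By Hoeffding's inequality, $\Pr(S_t\le gt-a)\le e^{-a^2/(2t)}$ for $a\ge0$.

The next three facts are needed only for mixed-state embeddings.

**Fact 2** (Holtz, Nazarov and Peres [16]). Let $f:[0,1]\to(0,1)$ be infinitely differentiable. An exact Bernoulli$(f(p))$ bit can be generated from Bernoulli$(p)$ bits, with expected consumption bounded uniformly in $p$.

**Fact 3** ([8], Lemmas 2.3 and 2.11). Let $D\ge d$. Let $\psi\in\mathbb C^D\otimes\mathbb C^d$ be a purification of $\rho$ rotated by a Haar-random unitary on $\mathbb C^D$, and put $\xi=(|0\rangle|0\rangle+|1\rangle\psi)/\sqrt2$. For each $n$, one channel maps $\rho^{\otimes n}$ to $\mathbb E\,|\xi\rangle\langle\xi|^{\otimes n}$ for all $\rho$.

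**Fact 4** (Meckes and Meckes [22]). Let $f$ be a real function of independent Haar-random unitaries on $\mathbb C^D$. If $f$ is $L$-Lipschitz in the $\ell_2$-sum of Hilbert–Schmidt norms, then $\mathbb E|f-\mathbb Ef|\le CL/\sqrt D$.

### A. Tests of Feature States

**Definition 1 (Test).** A *call* either prepares $\phi_x$ in a fresh register or applies $R_x$, possibly controlled by a qubit. A *test with $q$ calls* is a circuit of data-independent gates and at most $q$ calls that outputs one bit. The datapoint of each call is fixed before the circuit starts. A *shot* is one run of a test.

If the feature map $U(x)$ prepares $\phi_x$, then $R_x=U(x)(2|0\rangle\langle0|-I)U(x)^\dagger$. Reflections are therefore where the inverse enters. The GATES test prepares $\phi_x$ and measures $\{P_{x'},I-P_{x'}\}$, which takes two calls. Amplitude amplification [20] of a kernel entry gives tests with more calls.

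## III. The Cost of Changing Circuits

A GATES shot is Bernoulli$(K)$ and a SWAP shot is Bernoulli$((1+K)/2)$. The corresponding estimates of $K$ have variances $K(1-K)$ and $1-K^2$. The circuit factor of [1] compares their maxima. Their ratio, however, diverges as $K\to0$, and device noise causes a similar loss as $K\to1$.

**Lemma 1.** Let $T\ge2$. With $T$ ideal GATES shots, each of the following tasks can be solved with probability at least $2/3$.

1. Decide whether $K=0$ or $K=2/T$. With ideal SWAP shots this takes at least $T^2/18$ shots in expectation.
2. Decide whether $K=1$ or $K=1-2/T$. With depolarized GATES shots, of mean $(1-\lambda)K+\lambda/d$ for $0<\lambda<1$, this takes at least $\lambda T^2/36$ shots in expectation.

*Proof.* In each task one hypothesis makes the ideal shot deterministic. Under the other, all $T$ shots take that value with probability $(1-2/T)^T\le e^{-2}$.

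For the lower bounds, bound the relative entropy of one shot by its $\chi^2$-divergence. This gives $4/T^2$ in the first task and $8/(\lambda T^2)$ in the second. By the chain rule, the expected number of shots times this quantity is at least the relative entropy between Bernoulli$(2/3)$ and Bernoulli$(1/3)$. The latter is $(\log2)/3$. ∎

The lemma allows any classical post-processing, including bias correction with known $\lambda$. Any improvement must come from processing the copies coherently.

## IV. Bounds on the Number of Copies

**Theorem 1 (Ideal shots from noisy copies).** Fix a test with $q$ calls, and let $p$ be its probability of outputting $1$ on the ideal states. Under Assumption 1, there is a procedure that outputs $1$ with probability within $\eta$ of $p$, at cost at most
$$C\,\frac{q^2}{\Delta^2}\log\frac1\eta .$$
The procedure depends only on the test, $\Delta$ and $\eta$.

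Section V describes the procedure, and Appendix A contains the proofs not given in the main text.

**Corollary 1.1.** Suppose an adaptive algorithm uses at most $T$ shots of tests with $q$ calls, on any number of datapoints. Under Assumption 1, its entire transcript can be sampled to total variation distance $\delta$ at cost
$$O\!\left(T\,\frac{q^2}{\Delta^2}\log\frac T\delta\right).$$

*Proof.* Apply Theorem 1 to each shot, with fresh copies and $\eta=\delta/T$. Couple the ideal and simulated runs until their first disagreement. ∎

Every guarantee proved for ideal GATES shots thus transfers to such a device, with additional failure probability $\delta$. This includes the reliability bounds of [1]. The next corollary also retains the benefit of small kernel values.

**Corollary 1.2 (Reliable classification).** Consider the classifier $\operatorname{sgn}(\sum_j\beta_jK(x,x_j)+b)$. Let $B=\sum_j|\beta_j|$ and $0<\gamma\le B$. Suppose each of $M$ datapoints satisfies
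$$\Big|\sum_j\beta_jK(x,x_j)+b\Big|\ge\gamma,\qquad \sum_j|\beta_j|K(x,x_j)\le v .$$
Under Assumption 1, all $M$ ideal labels are reproduced with probability at least $1-\delta$, at a cost per datapoint of
$$O\!\left(\frac1{\Delta^2}\Big(\frac{Bv}{\gamma^2}+\frac B\gamma\Big)\log\frac{2B}\gamma\,\log\frac{2M}\delta\right).$$

*Proof.* Draw $j$ with probability $|\beta_j|/B$, simulate a GATES shot with $\eta=\gamma/(2B)$, and multiply it by $B\operatorname{sgn}\beta_j$. The result is bounded by $B$, has bias at most $\gamma/2$, and has second moment at most $Bv+B\gamma/2$. Apply Bernstein's inequality at deviation $\gamma/2$, followed by a union bound. ∎

For $v=2\gamma$ this cost is nearly linear in $B/\gamma$. By Lemma 1, SWAP shots can require order $(B/\gamma)^2$ even with one support vector.

**Theorem 2 (Optimality).** Let $q\ge2$ be even, and put $\theta=\pi/(2(q-1))$. We are given $T$ pairs of qubit feature states, each with kernel value $1$ or $\cos^2\theta$. The task is to determine all $T$ values.

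Ideally, $T$ shots of tests with $q$ calls solve the task with certainty. Any procedure that solves it with probability at least $2/3$ whenever Assumption 1 holds has cost at least
$$\frac{(q-1)^2}{9\pi^2\Delta^2}\;T\log\frac T{36}.$$

Taking $T=\lfloor1/(3\eta)\rfloor$ shows that Theorem 1 is optimal up to a constant for all $q\ge2$, $\Delta\in(0,1]$ and $\eta\le10^{-3}$. For $q=2$ the test in Theorem 2 is the GATES test. At constant total error and fixed $\Delta$, the worst-case price of replacing $T$ GATES shots is therefore $\Theta(T\log T)$ copies.

## V. From Unbiased Coins to Shots

It is easy to obtain from copies a nearly fair coin whose mean is proportional to $p$. The difficulty is to produce a bit that is almost never $1$ when $p$ is tiny.

We split $p$ into contributions from the scales $4^{-j}$. A coin that resolves scale $j$ costs order $4^j$ copies. That scale contributes only order $4^{-j}$ to $p$, so we visit it with probability $4^{-j}$. Every scale then has the same expected cost per flip, and order $\log(1/\eta)$ scales suffice.

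*Relation to previous work.* Converting one coin into another is the Bernoulli factory problem [14], which also has a version for qubit inputs [17]. Random-walk constructions appear in [14, 15]. Lemma 3 below is the Bernoulli race of [18], and sampling a random term of a telescoping series is the debiasing method of [19]. Swapping with fresh copies goes back to [5], and signed combinations of such operations appear in [11]. Our construction combines these tools across the scales of $p$, using exactly unbiased reflections built from noisy copies.

### A. A factory with many scales

**Lemma 2 (One round).** Let $\nu_1,\dots,\nu_J>0$ be known numbers with sum at most one. Suppose coin $j$ has unknown mean $g_j\in[0,1]$ and expected cost at most $c/\nu_j$ per flip. There is a procedure, called a *round*, that succeeds with probability within $\zeta$ of $\sum_j\nu_jg_j^3$. Its expected cost is at most
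$$Cc\Big(J+\log\frac1\zeta\sum_jg_j\Big).$$

The cube arises from running three random walks. One unbiased walk has infinite expected lifetime, whereas the shortest of three lifetimes has finite mean. A scale with $g_j=0$ therefore uses only a constant number of flips.

**Lemma 3 (Race).** Suppose two kinds of round succeed with probabilities $r_1$ and $r_0$. Suppose that, for some $\kappa>0$ and $p\in[0,1]$,
$$\mathcal E:=|r_1-\kappa p|+|r_0-\kappa(1-p)|\le\kappa\eta/2 .$$
Repeatedly choose $s\in\{0,1\}$ uniformly and run round $s$, and output $s$ at the first success. The output is $1$ with probability within $\eta$ of $p$. The expected number of rounds is at most $4/\kappa$.

*Proof.* We have $r_0+r_1\ge\kappa-\mathcal E\ge\kappa/2$, and the expected number of rounds is $2/(r_0+r_1)$. Also,
$$\Big|\frac{r_1}{r_0+r_1}-p\Big|=\frac{|(1-p)r_1-pr_0|}{r_0+r_1}\le\frac{\mathcal E}{r_0+r_1}.\tag{1}$$
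∎

The race does not need to know $\kappa$. This lets us remove an unknown attenuation caused by noise.

### B. Unbiased reflections from noisy copies

**Definition 2 (Realization).** Let $A$ be an operator that depends on the device states. An $(\alpha,c)$-*realization* of $A$ is a random list $x_1,\dots,x_k$ together with a random contraction $W$, such that $\mathbb Ek\le c$ and
$$A=\alpha\,\mathbb E\operatorname{Tr}_{\rm copies}\big[W\,(I\otimes\rho_{x_1}\otimes\cdots\otimes\rho_{x_k})\big].$$
The joint law of the list and $W$ must not depend on the states.

Realizations obey the following rules.

1. A fixed contraction has a $(1,0)$-realization.
2. Products are realized on disjoint copies. The values of $\alpha$ multiply and the values of $c$ add.
3. The adjoint of $A$ is realized by $W^\dagger$, and $\alpha$ can be increased by rescaling $W$.
4. If $\alpha\ge1$, the controlled operator $I\oplus A$ is realized by $\alpha^{-1}I\oplus W$.

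For a square $A$ and an input state $\Omega$, measure $\Omega$ and the copies with the two effects $\frac12I\pm\frac14(W+W^\dagger)$. This Hadamard test gives a coin with mean
$$\alpha^{-1}\operatorname{Re}\operatorname{Tr}(\Omega A).\tag{2}$$

**Lemma 4.** Under Assumption 1, $R_x$ has an $(e^\varepsilon,\,C/(\varepsilon\Delta^2))$-realization for every $\varepsilon\in(0,1]$.

The realization is exact. The parameter $\varepsilon$ controls only a known attenuation.

**Lemma 5.** Suppose a test with $q$ calls outputs $1$ with probability $\sin^2\theta$. Under Assumption 1, for every integer $\ell\ge0$ there is a coin with mean
$$\frac\omega e\cos(2\ell\theta)$$
and expected cost at most $Cq^2(\ell+1)^2/\Delta^2$ per flip. The unknown number $\omega\in[e^{-4},1]$ does not depend on $\ell$, and is unchanged if the test's final measurement is changed. If the test makes no preparations, then $\omega=1$.

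A Fourier series turns these cosines into smooth functions localized at each scale of $\theta$. Lemmas 2 and 3 then give Theorem 1.

**Remark 1.** For ideal copies, Lemma 4 has a simpler proof. With $z=e^{i\pi/n}-1$ we have $-R_x=(I+zP_x)^n$. Each factor is obtained from one copy using $I+z\,\mathrm{SWAP}$, whose norm is at most $e^{\pi^2/n^2}$.

The Hadamard test can apply these factors one at a time and discard each copy after use. Simulating GATES then takes two data registers and a constant number of ancilla qubits, as the SWAP test does. One of the registers must stay coherent between swaps.

## VI. Mixed-State Embeddings

We now work under Assumption 2. The SWAP test still measures the kernel $\operatorname{Tr}(\rho\sigma)$, while the GATES circuit in general does not. Its statistics can nevertheless be reproduced.

**Theorem 3 (GATES shots for mixed states).** Let $\rho$ and $\sigma$ be arbitrary unknown states on $\mathbb C^d$. There is a procedure of cost $O(\log^2(1/\eta))$ that outputs $1$ with probability within $\eta$ of $\operatorname{Tr}(\rho\sigma)$.

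A mixed embedding may also be specified by a unitary that prepares a purification.

**Theorem 4 (Purifying circuits).** Let $D\ge\max(d,Cq^2/\eta^2)$. Draw $\xi_x$ independently for each $x$ as in Fact 3, and put $U_x=2|\xi_x\rangle\langle\xi_x|-I$. This unitary maps the all-zero state to a purification of $\rho_x$.

Consider a circuit with one output bit that makes at most $q$ calls to controlled $U_x^{\pm1}$, at datapoints fixed in advance. Let $p_U$ be its probability of outputting $1$. A procedure of cost $O(q^2\log(1/\eta))$, using only copies of the $\rho_x$, outputs $1$ with a probability $\tilde p$ satisfying
$$\mathbb E_U|\tilde p-p_U|\le\eta .$$

In particular, if $p_U$ depends only on the states $\rho_x$, then the procedure reproduces it to error $\eta$.

### A. Benchmarks in literature

| Method | Output | Copies |
|---|---|---|
| Sample-to-query simulation [8], building on [5, 6] | Full output state of a $q$-query circuit | $O(q^2/\eta)$ |
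| Programmable measurement [7] | Measurement of $P_x$ on a single input | $\Theta(1/\eta)$ |
| Purity amplification [9] | One purified state | $O(1/(\eta\Delta^2))$ for small $\eta$ |
| Linear Bernoulli factory [15] on SWAP outcomes | One GATES shot | $O(1/\eta)$, expected |
| Theorem 1 | One ideal shot with $q$ calls, from noisy copies | $\Theta(q^2\Delta^{-2}\log(1/\eta))$, expected |

*Table I. Costs at error $\eta$. The first three methods perform tasks with quantum inputs or outputs and use a fixed number of copies.*

Virtual distillation [10] and virtual density matrix exponentiation [11] already achieve small bias with logarithmically many copies. They return estimates whose variance need not vanish as $p$ approaches $0$ or $1$. Collective overlap estimators [12, 13] recover a small variance when many copies of one pair are measured together. Neither approach supplies individual shots that can be inserted into an arbitrary adaptive algorithm.

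## VII. Summary and Outlook

Under Assumption 1, we have determined the worst-case number of copies needed to replace $T$ ideal one-bit shots with $q\ge2$ calls. At constant total error it is $\Theta(Tq^2\Delta^{-2}\log T)$. For GATES-based algorithms at fixed $\Delta$, the inverse circuit and the absence of preparation noise are together worth one logarithm.

*Limits of the model.* The cost is an expectation, and rare runs use many copies. The processing gates are perfect. If noise rotates the dominant eigenvector, the procedure reproduces shots for the rotated state. We do not treat long output strings, quantum memory between ideal shots, or calls to datapoints in superposition.

*Possible extensions.* For the mixed-state kernel, the cost lies between order $\log(1/\eta)$, by Theorem 2, and order $\log^2(1/\eta)$, by Theorem 3. We have not closed this gap. It would also be useful to know how much of the saving survives faulty controlled swaps.

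## References

1. A. Shastry, A. Jayakumar, A. D. Patel and C. Bhattacharyya, *Shot-frugal and robust quantum kernel classifiers*, arXiv:2210.06971.
2. V. Havlíček et al., Nature **567**, 209 (2019).
3. G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner, Quantum **8**, 1225 (2024).
4. J. Xu, C. Li, D. Zeng, J. Paisley and Q. Zhao, arXiv:2605.14672; A. Miroszewski, arXiv:2605.22275.
5. S. Lloyd, M. Mohseni and P. Rebentrost, Nat. Phys. **10**, 631 (2014).
6. S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols and T. J. Yoder, npj Quantum Inf. **3**, 13 (2017).
7. U. Chabaud, E. Diamanti, D. Markham, E. Kashefi and A. Joux, Phys. Rev. A **98**, 062318 (2018).
8. E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.
9. Z. Li, E. Theil, A. W. Harrow and I. Chuang, *Quantum purity amplification for arbitrary eigenstates and multiple outputs*, arXiv:2605.21570.
10. B. Koczor, Phys. Rev. X **11**, 031057 (2021); W. J. Huggins et al., Phys. Rev. X **11**, 041036 (2021).
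11. K. Wada, J. Kato, H. Harada and N. Yamamoto, *State-to-Hamiltonian conversion with a few copies*, preprint (2025).
12. C. Bădescu, R. O'Donnell and J. Wright, *Quantum state certification*, STOC 2019.
13. M. Fanizza, M. Rosati, M. Skotiniotis, J. Calsamiglia and V. Giovannetti, Phys. Rev. Lett. **124**, 060503 (2020).
14. M. S. Keane and G. L. O'Brien, ACM Trans. Model. Comput. Simul. **4**, 213 (1994); Ş. Nacu and Y. Peres, Ann. Appl. Probab. **15**, 93 (2005).
15. M. Huber, Combin. Probab. Comput. **25**, 577 (2016).
16. O. Holtz, F. Nazarov and Y. Peres, *New coins from old, smoothly*, Constr. Approx. **33**, 331 (2011).
17. H. Dale, D. Jennings and T. Rudolph, Nat. Commun. **6**, 8203 (2015).
18. S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, *Bernoulli factories and black-box reductions in mechanism design*, STOC 2017.
19. C.-H. Rhee and P. W. Glynn, Oper. Res. **63**, 1026 (2015).
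20. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. **305**, 53 (2002).
21. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Chapters III and XIV.
22. E. Meckes and M. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. **18** (2013).
23. U. Feige, P. Raghavan, D. Peleg and E. Upfal, SIAM J. Comput. **23**, 1001 (1994).

## Appendix A: Proofs

### Proof of Lemma 2

First consider one coin with mean $g\in[0,1]$. Run three independent walks in parallel, and put
$$L_t=\sqrt{2t\log(5t^2/\zeta)} .$$
Declare failure as soon as one walk is nonpositive. Declare success at the first time $t$ at which all three are at least $L_t$.

*Success probability.* All three walks stay positive forever with probability $g^3$, by Fact 1. On that event the procedure succeeds almost surely: this follows from the law of large numbers when $g>0$, and the event is null when $g=0$.

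Any other success requires a walk that is at least $L_t$ at some time $t$ and later reaches zero. For a fixed walk and time, this has probability
$$\sum_{h\ge L_t}\Pr(S_t=h)\Big(\frac{1-g}{1+g}\Big)^h=\Pr(S_t\le-L_t)\le\frac\zeta{5t^2}.$$
The sum over times and walks is at most $\zeta$. Hence the success probability lies in $[g^3,g^3+\zeta]$.

*Number of flips.* The probability of continuing beyond time $t$ is at most
$$(g+t^{-1/2})^3\le4g^3+4t^{-3/2}.\tag{3}$$
This is summable when $g=0$.

Suppose $g>0$. At most $Cg^{-2}\log(2/(g\zeta))$ times satisfy $L_t>gt/2$, and for these we use (3). At every other time, continuing requires a walk below $gt/2$. This has probability at most $3e^{-g^2t/8}\le3\zeta/(5t^2)$. Since $g\log(2/g)\le1$, the expected number of flips is at most $C(1+g\log(1/\zeta))$.

A round chooses coin $j$ with probability $\nu_j$ and runs this procedure. With the remaining probability it fails. Summing over $j$ gives both claims. ∎

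### Proof of Lemma 4

Write $\rho=\rho_x$. For an operator-valued polynomial $A(\rho)$, let $N_k(A)$ be the least norm of an operator $W$ satisfying
$$A(\rho)=\operatorname{Tr}_{\rm copies}[W(I\otimes\rho^{\otimes k})]\quad\text{for every state }\rho .$$
The quantity $N_k$ is subadditive and nonincreasing in $k$. Multiplying or stacking the operators $W$ shows that
$$N_{k+k'}(AA')\le N_k(A)N_{k'}(A'),\qquad N_k\Big(\sum_t|t\rangle\otimes A_t\Big)^2\le\sum_tN_k(A_t)^2.\tag{4}$$
Since $\operatorname{Tr}_2[\mathrm{SWAP}(I\otimes\rho)]=\rho$, we have $N_1(\rho)\le1$ and $N_1(I+is\rho)\le\sqrt{1+s^2}$ for real $s$.

*Step 1: exponentials.* Let $u(y)=1+iy-y^2/2$ and $E_{n,t}=u(t\rho/n)^n$. Then
$$N_2(u(s\rho))\le\sqrt{1+s^2}+s^2/2\le e^{s^2},$$
so that
$$N_{2n}(E_{n,t})\le e^{t^2/n}.\tag{5}$$
Direct expansion gives $u(y/2)^2-u(y)=-iy^3/8+y^4/64$. For $|s|\le1$ it follows that
$$N_4\big(u(s\rho/2)^2-u(s\rho)\big)\le|s|^3/4 .$$
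Now use $X^n-Y^n=\sum_{i=0}^{n-1}X^i(X-Y)Y^{n-1-i}$. For $t^2\le n$ we obtain
$$N_{4n}(E_{2n,t}-E_{n,t})\le n\,e\,\frac{|t/n|^3}4\le\frac{|t|^3}{n^2}.\tag{6}$$

*Step 2: an exact eigenvalue measurement.* Rescale a fixed smooth bump to a unit vector $w\in L^2(\mathbb R/2\pi\mathbb Z,\,dy/2\pi)$ supported in $(-\Delta/2,\Delta/2)$. Expand it as $w=\sum_{t\in\mathbb Z}\hat w_t|t\rangle$, where $|t\rangle=e^{-ity}$. Parseval's identity for derivatives gives
$$\sum_t|\hat w_t|^2t^2\le C\Delta^{-2},\qquad\sum_t|\hat w_t|^2t^8\le C\Delta^{-8}.\tag{7}$$

The isometry $V=\sum_t\hat w_t|t\rangle\otimes e^{it\rho}$ maps an eigenvector $\psi$ with eigenvalue $a$ to $w(y-a)\otimes\psi$. For $\phi_x$, this pointer is supported in $(1/2,3/2)$. Every other eigenvalue is at most $(1-\Delta)/2$, so its pointer is supported in $(-1/2,1/2)$.

Let $\Sigma$ multiply the pointer by $1$ on $(1/2,3/2)$ and by $-1$ elsewhere. Then
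$$R_x=V^\dagger\Sigma V.\tag{8}$$

*Step 3: realizing $V$.* Put $V_n=\sum_{t^2\le n}\hat w_t|t\rangle\otimes E_{n,t}$. Equations (4)–(7) give
$$N_{2n}(V_n)^2\le\sum_{t^2\le n}|\hat w_t|^2e^{2t^2/n}\le1+\frac C{n\Delta^2},$$
$$N_{4n}(V_{2n}-V_n)^2\le\sum_{t^2\le n}|\hat w_t|^2\frac{t^6}{n^4}+e^2\sum_{n<t^2\le2n}|\hat w_t|^2\le\frac C{(n\Delta^2)^4}.$$
By dominated convergence, $V_n\to V$. Thus
$$V=V_n+\sum_{l\ge0}\big(V_{2^{l+1}n}-V_{2^ln}\big).$$

Assume $n\Delta^2\ge1$. Give the first term weight $1+C/(n\Delta^2)$ and term $l$ weight $C4^{-l}(n\Delta^2)^{-2}$. Choose a term with probability proportional to its weight, and divide its operator $W$ by that weight. This realizes $V$ with $\alpha\le1+C/(n\Delta^2)$. The expected number of copies is at most
$$2n+C\sum_{l\ge0}4^{-l}2^ln\le Cn .$$

Finally, use (8) with $n=\lceil C/(\varepsilon\Delta^2)\rceil$. The pointer is contracted away in (8), so every resulting contraction acts on a finite-dimensional space. ∎

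### Proof of Lemma 5

Define the isometry
$$F_x=|0\rangle\otimes P_x+|1\rangle\otimes(I-P_x).$$
It consists of one controlled reflection and Hadamard gates on a new flag qubit.

*Step 1: preparing the input.* By Lemma 4, $F_x$ has a realization with $\alpha=e^{1/q}$ and $c=Cq/\Delta^2$. Apply its random contraction $W$ as the success Kraus operator of an instrument, with a further copy of $\rho_x$ as input. Measure the flag, and repeat with fresh copies until the instrument succeeds with flag $0$. Call the resulting state $\tilde\rho_x$.

Let $\Gamma$ purify the auxiliary copies. For every unit input $\psi$,
$$\mathbb E\big|\langle F_x\psi\otimes\Gamma|W|\psi\otimes\Gamma\rangle\big|^2\ge\big|\mathbb E\langle F_x\psi\otimes\Gamma|W|\psi\otimes\Gamma\rangle\big|^2=\alpha^{-2}.$$
The subnormalized output therefore has weight at least $\alpha^{-2}$ on $F_x\psi$, and at most $1-\alpha^{-2}$ on its orthogonal complement.

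Apply this to the eigenvectors of $\rho_x$. One attempt puts weight at least $\alpha^{-2}/2$ on $|0\rangle\otimes\phi_x$. It puts weight at most $1-\alpha^{-2}$ on $|0\rangle\otimes\phi_x^\perp$, which is orthogonal to the range of $F_x$. So the expected number of attempts is at most $2e^2$, and
$$\langle\phi_x|\tilde\rho_x|\phi_x\rangle\ge\frac1{2\alpha^2-1}\ge\alpha^{-4}=e^{-4/q}.\tag{9}$$

*Step 2: the cosine.* Move the preparations of the test to the beginning and defer its measurements. The test then starts in
$$\Phi=\phi_{x_1}\otimes\cdots\otimes\phi_{x_s}\otimes|0\rangle .$$
It applies a unitary $\mathcal U$ containing at most $q-s$ reflections, and measures a projector $\Pi$.

Write $P_\Phi=|\Phi\rangle\langle\Phi|$ and consider the Grover iterate
$$\mathcal G=(2P_\Phi-I)\,\mathcal U^\dagger(I-2\Pi)\,\mathcal U .$$
It satisfies $\langle\Phi|\mathcal G^\ell|\Phi\rangle=\cos(2\ell\theta)$ [20].

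To implement $2P_\Phi-I$, compute the $s$ flags, apply a fixed reflection, and uncompute. To implement $P_\Phi$, compute the flags and project them and the ancillas on zero. Hence $P_\Phi\mathcal G^\ell P_\Phi$ is a product of fixed contractions and at most $Q=2q(\ell+1)$ controlled reflections. Lemma 4 with $\varepsilon=1/Q$ gives it an $(e,\,CQ^2/\Delta^2)$-realization.

Apply (2) with $\Omega=\tilde\rho_{x_1}\otimes\cdots\otimes\tilde\rho_{x_s}\otimes|0\rangle\langle0|$. The mean is $(\omega/e)\cos(2\ell\theta)$, where $\omega=\langle\Phi|\Omega|\Phi\rangle\ge e^{-4}$ by (9). Preparing $\Omega$ costs at most $Cq^2/\Delta^2$ and involves neither $\ell$ nor $\Pi$. ∎

### Proof of Theorem 1

Choose a smooth $\chi_0\ge0$ that is positive exactly on $(1/2,2)$. For $y>0$ set
$$\chi(y)=\chi_0(y)\Big(\sum_{j\in\mathbb Z}\chi_0(2^jy)^3\Big)^{-1/3},$$
and set $\chi=0$ elsewhere. Then $\chi$ is smooth and
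$$\sum_{j\in\mathbb Z}\chi(2^jy)^3=1\qquad(y>0),\tag{10}$$
with at most two nonzero terms.

Modify the test to output $1$ only when four additional fair bits are also $1$. Its probability becomes $p/16=\sin^2\theta$, with $0\le\theta<1/2$.

For $j\ge1$, define on $[0,\pi/2]$
$$G_j(y)=(2^j\sin y)^{2/3}\chi(2^jy).$$
This function is supported in $[2^{-j-1},2^{1-j}]$. It therefore extends to a smooth, even, $\pi$-periodic function. The terms of (10) with $j\le0$ vanish at $\theta$, so
$$\sum_{j\ge1}4^{-j}G_j(\theta)^3=p/16.\tag{11}$$

On the support of $G_j$ we have $1/\pi\le2^j\sin y\le2$. Consequently $|G_j^{(i)}|\le C2^{ij}$ for $0\le i\le4$. Write $G_j(y)=\sum_{\ell\ge0}a_{j\ell}\cos(2\ell y)$. Bounding the Fourier integral directly, and also after four integrations by parts, gives
$$|a_{j\ell}|\le C\min(2^{-j},\,2^{3j}\ell^{-4}).$$
Thus, for a fixed universal constant $C_0$,
$$\sum_\ell|a_{j\ell}|\le C_0,\qquad\sum_\ell|a_{j\ell}|(\ell+1)^2\le C4^j.$$

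We now define coin $j$. Choose $\ell$ with probability $|a_{j\ell}|/C_0$, flip the coin of Lemma 5, and multiply by $\operatorname{sgn}a_{j\ell}$. With the remaining probability, return a fair sign. This coin has mean
$$g_j=\frac{\omega\,G_j(\theta)}{eC_0}\in[0,1]\tag{12}$$
and expected cost at most $C4^jq^2/\Delta^2$. At most two of the $g_j$ are nonzero.

Apply Lemma 2 with $\nu_j=4^{-j}$ and $J=\lceil\log_4(1/\zeta)\rceil$. A round costs at most $Cq^2\Delta^{-2}\log(1/\zeta)$. By (11), its success probability is within $\zeta+4^{-J}\le2\zeta$ of $\kappa p$, where
$$\kappa=\frac{\omega^3}{16e^3C_0^3}.$$
Since $\omega\ge e^{-4}$, we have $\kappa\ge\kappa_0$ for a universal $\kappa_0\in(0,1]$.

Repeat the construction with the original output bit negated. The number $\omega$ is the same, so this round succeeds with probability within $2\zeta$ of $\kappa(1-p)$. Take $\zeta=\kappa_0\eta/8$ and apply Lemma 3. ∎

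### Proof of Theorem 2

For a pair $(x,x')$, prepare $\phi_x$, apply $(R_xR_{x'})^{(q-2)/2}$, and measure $P_{x'}$. This takes $q$ calls. The test outputs $1$ with probability $1$ if $K=1$, and with probability $\cos^2((q-1)\theta)=0$ otherwise.

The lower bound is a change-of-measure argument of the kind used in noisy computation [23]. Let $z_i=1$ mean that pair $i$ has $K=1$. Given $z\in\{0,1\}^T$, we draw the pairs independently.

*Step 1: one pair.* Let $\tau_1$ and $\tau_0$ be the average states of $k$ copies of each member of a pair, under the two hypotheses. We choose the instances so that every effect $0\le E\le I$ satisfies
$$\operatorname{Tr}(E\tau_1)^2\le\Lambda\operatorname{Tr}(E\tau_0),\qquad\Lambda=e^{6k\Delta^2\theta^2}.\tag{13}$$

Suppose $\Delta\le1/2$. Fix $\phi_{x'}$, and let $\phi_x$ be either $\phi_{x'}$ or a fixed state at angle $\theta$ from it. Let the device output $\Delta P+(1-\Delta)I/2$ for each feature projector $P$. Denote the two possible states at $x$ by $\rho_1$ and $\rho_0$. Then
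$$\operatorname{Tr}(\rho_1^2\rho_0^{-1})=1+\operatorname{Tr}\big((\rho_1-\rho_0)^2\rho_0^{-1}\big)=1+\frac{4\Delta^2\sin^2\theta}{1-\Delta^2}\le e^{6\Delta^2\theta^2}.$$
The Cauchy–Schwarz inequality gives $\operatorname{Tr}(E\tau_1)^2\le\operatorname{Tr}(E\tau_0)\operatorname{Tr}(\tau_1^2\tau_0^{-1})$. The last factor is multiplicative over copies, which proves (13).

Suppose $\Delta>1/2$. Supply ideal copies, and rotate both members of the pair by one Haar-random qubit unitary. Then $\tau_1$ is maximally mixed on the symmetric subspace of $2k$ qubits. This irreducible subspace has multiplicity one, so $\tau_0\ge s\tau_1$, where $s$ is the weight of $\tau_0$ on it.

Taking the overlap with $2k$ copies of the state halfway between the two members gives
$$s\ge\cos^{4k}(\theta/2)\ge e^{-k\theta^2}.$$
Again (13) follows.

*Step 2: all pairs.* Let the procedure have cost $S$, and put $k=\lfloor6S/T\rfloor$. Call a pair *light* in a run if at most $k$ copies of its members are requested. The expected number of pairs that are not light is at most $S/(k+1)\le T/6$.

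Define
$$a_i(z)=\mathbf 1_{z_i=1}\,\Pr\nolimits_z(\text{output}=z,\ \text{pair }i\text{ is light}).$$
For uniform $z$ and $i$, its mean is at least $\frac12\cdot\frac23-\frac16=\frac16$.

Fix an output string and all coordinates of $z$ except $z_i$. The probability of that output with pair $i$ light has the form $\operatorname{Tr}(E\tau_{z_i})$, for an effect $E$ independent of $z_i$. Indeed, we may supply $k$ copies of each member in advance and abort when the pair ceases to be light. By (13),
$$\Pr\nolimits_{z\oplus e_i}(\text{output}=z)\ge a_i(z)^2/\Lambda .$$

Sum over $i$ and average over $z$. After the substitution $z'=z\oplus e_i$, the left side is an average of sums of probabilities of disjoint events, so it is at most $1$. By Jensen's inequality, the right side is at least $T/(36\Lambda)$.

Hence $k\ge\log(T/36)/(6\Delta^2\theta^2)$. The theorem follows from $S\ge Tk/6$. ∎

### Proof of Theorem 3

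Put $K=\operatorname{Tr}(\rho\sigma)$. On $\rho^{\otimes n}\otimes\sigma^{\otimes n}$, measure the observable of [12],
$$X=\frac1{n^2}\sum_{i,i'=1}^n\mathrm{SWAP}_{i,\,n+i'} .$$
Expanding the square and using $\operatorname{Tr}(\rho^2\sigma),\operatorname{Tr}(\rho\sigma^2)\le K$ gives
$$\mathbb EX=K,\qquad\operatorname{Var}X\le\frac1{n^2}+\frac{2K}n.\tag{14}$$

*Step 1: moments.* We claim that for even $k\ge2$ and $\bar K\ge\max(K,k/n)$,
$$\mathbb EX^k\le(4\bar K)^k.\tag{15}$$
Since $\|X\|\le1$, we may assume $\bar K\le1$.

A term of $(n^2X)^k$ is a sequence of $k$ edges in a bipartite multigraph. Its expectation is a product, over the cycles of the resulting permutation, of traces of words in $\rho$ and $\sigma$. Each trace has modulus at most one.

If a component is a tree with no repeated edge, its transpositions multiply to a single cycle containing both letters. Write each letter as the square of its square root. The cyclic word then contains two disjoint factors of the form $\sqrt\rho\sqrt\sigma$ or $\sqrt\sigma\sqrt\rho$. Each has Hilbert–Schmidt norm $\sqrt K$, so this trace has modulus at most $K$.

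Reveal the edges in order, and let $k_i$ be the number that introduce $i$ new vertices. The number of tree components is at least the number of vertices minus the number of edges, which is $k_2-k_0$. The term therefore has modulus at most $\bar K^{k_2-k_0}$.

An edge introducing two, one or no new vertices can be chosen in at most $n^2$, $2nk$ or $k^2$ ways, respectively. Thus
$$\mathbb E(n^2X)^k\le\big(n^2\bar K+2nk+k^2/\bar K\big)^k\le(4n^2\bar K)^k .$$

*Step 2: a coin for each scale.* Let $h(y)=y^{1/3}\chi(y)$, a smooth nonnegative function supported in $[1/2,2]$. By (10),
$$K=\sum_{j\ge0}2^{-j}h(2^jK)^3.\tag{16}$$
Fix an even $k\ge52$. At scale $j$ take $n=k2^j$. Let $Y$ be $2^jX$ clipped to $[-64,64]$, and put $y_j=\mathbb EY$.

If $2^jK\le8$, then (15) gives $\mathbb E(2^jX)^k\le32^k$. Hence
$$|y_j-2^jK|\le32^k/64^{k-1}=64\cdot2^{-k}.$$

If $m:=2^jK>8$, then (14) gives $\operatorname{Var}(2^jX)\le3m/k$. By Chebyshev's inequality, $\Pr(Y<4)\le12/(mk)\le3/(2k)$. So $y_j\ge4-102/k\ge2$, and $h(y_j)=h(m)=0$.

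In both cases,
$$|h(y_j)-h(2^jK)|\le C2^{-k}.\tag{17}$$

Randomized rounding of $Y$ gives a bit with mean $(1+y_j/64)/2$. Put $c_0=1/(2+2\max h)$. Applying Fact 2 to
$$f(p)=\tfrac12\big(1+c_0h(128p-64)\big)$$
produces a coin with mean exactly $g_j=c_0h(y_j)\ge0$. Its expected cost is at most $Ck2^j$ per flip.

*Step 3: the race.* Apply Lemma 2 to the scales $0\le j<J$, with weights $2^{-j-1}$. Take $J$ and $k$ to be sufficiently large multiples of $\log(1/\zeta)$.

By (17), $\sum_jg_j\le C$, so a round costs $O(\log^2(1/\zeta))$. By (16) and (17), its success probability is within $2\zeta$ of $\kappa K$, where $\kappa=c_0^3/2$ is known.

An ordinary SWAP test gives its antisymmetric outcome with probability $(1-K)/2$. Retaining that outcome with probability $2\kappa$ gives a round with success probability $\kappa(1-K)$. Take $\zeta=\kappa\eta/4$ and apply Lemma 3. ∎

### Proof of Theorem 4

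For fixed $U$, the circuit is a test on the pure states $\xi_x$ with no preparations. Consider the coins (12) for this test, with $\Delta=1$ and $\omega=1$. Write their means as $g_j(U)$ and the corresponding angle as $\theta_U$.

Each flip draws its contraction before using any copies, so it knows how many copies of each $\xi_x$ it needs. Supply these by Fact 3, afresh for every flip. The resulting coin has mean $\bar g_j=\mathbb E_Ug_j(U)\ge0$. Since $\sum_j\bar g_j\le2$, the bound on the cost of a round is unchanged.

Changing a purifying unitary by $a$ in operator norm changes $U_x$ by at most $\sqrt2\,a$. It follows that $\theta_U=\arcsin(\sqrt{p_U}/4)$ is $q$-Lipschitz in the sense of Fact 4. Since $|G_j'|\le C2^j$, comparison with an independent copy $U'$ gives
$$\mathbb E_U\sum_j4^{-j}\big|\bar g_j^3-g_j(U)^3\big|\le C\,\mathbb E|\theta_U-\theta_{U'}|\le\frac{Cq}{\sqrt D}.$$
The same bound holds for the negated test.

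Take $p=p_U$ in the definition of $\mathcal E$ in Lemma 3. Then
$$\mathbb E_U\mathcal E\le4\zeta+\frac{Cq}{\sqrt D}\le\frac{\kappa\eta}2$$
for $\zeta=\kappa_0\eta/16$ and the stated $D$. The probabilities $r_0$ and $r_1$ do not depend on $U$. Averaging $r_0+r_1\ge\kappa-\mathcal E$ therefore gives $r_0+r_1\ge\kappa/2$, which bounds the expected number of rounds. Averaging (1) gives $\mathbb E_U|\tilde p-p_U|\le\eta$. ∎
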